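\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,framed,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\C}{\mathbb{C}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\DeclareMathOperator{\rank}{rank}

\title{\bf When almost every is not every:\\ the subspaces that their projections do not determine}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A counting condition tells which coordinate projections determine {\em almost every} $r$-dimensional subspace. We find the subspaces that it leaves out. For every minimal set of projections we list, in polynomial time, the irreducible components of the {\bf exceptional set}, each with an equation and a parametrization. For larger sets of projections we list the components of codimension one.

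We also show that, for fixed $r$ and with high probability, random projections determine {\em every} non-degenerate subspace as soon as they have touched every coordinate.

The key is the prime factorization of a determinant. It holds for arbitrary linear projections, and it also factors the pure condition of every isostatic framework in the plane.
\end{abstract}

\tableofcontents

\section{Prologue}

Suppose we see a subspace only a few coordinates at a time, and we want to put it back together. Pimentel-Alarc\'on \cite{lie} gave a simple count that decides whether this can be done: among the observed sets of $r+1$ coordinates there should be $d-r$ such that any $n$ of them cover at least $n+r$ coordinates.

This guarantee holds for almost every subspace. But the subspace behind our data was not necessarily drawn at random, and very ordinary subspaces can be exceptions.

\begin{example}\label{ex:first}
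Let $r=2$ and $d=6$, and observe the coordinates
\[
F=\big\{\{1,2,3\},\ \{1,4,5\},\ \{2,4,6\},\ \{3,5,6\}\big\}.
\]
These sets pass the count. Now consider the two planes spanned by the columns of
\[
U=\begin{bmatrix}1&1\\1&2\\1&3\\1&4\\1&5\\1&6\end{bmatrix},
\qquad
U'=\begin{bmatrix}1&1\\1&2\\1&3\\1&7\\1&9\\1&12\end{bmatrix}.
\]
They are different, and no $2\times2$ minor of either basis vanishes. Yet they have the same projection onto each of the four sets. $\blacksquare$
\end{example}

Problem P2 of \cite{lie} asks for a concrete description of such exceptions, and Problem P4 asks about projections that are not aligned with the coordinates. These two questions are our subject.

\section{Introduction}

Each projection onto $r+1$ coordinates supplies one linear equation of the subspace. An exception occurs when these equations happen to be dependent. The patterns on which this can happen have a simple description.

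\begin{framed}
\noindent Call a collection of observation sets a {\em knot} if, however we split it into $p\geq2$ parts, at least $p+r-1$ rows are observed in more than one part. Knots are exactly the collections whose equations can be minimally dependent. The exceptional set of a minimal pattern consists of one irreducible hypersurface for each of its knots that has $n$ sets and $n+r$ rows.
\end{framed}

\subsection{Insight}
As functions of the subspace, the equations are complicated, because different projections share the same unknowns. So we go the other way. We choose the equations freely, as the rows of a sparse matrix, and let the subspace be their kernel. Questions about the subspace then become questions about independently chosen vectors, which matching theory can answer.

\subsection{The essence}
The exceptional set of a minimal pattern is the zero set of one determinant $D$. Whenever some projections already determine a larger projection, they split off a factor of $D$. Our central result is that {\em there is no other reason for $D$ to factor}. This identifies the components, shows that there are few of them, and lets us find them.

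\subsection{Organization}
We discuss earlier work in \S\ref{sec:preamble}, fix notation and assumptions in \S\ref{sec:setup} and \S\ref{sec:assumptions}, and state the results in \S\ref{sec:results}. The proofs occupy \S\ref{sec:knots}--\S\ref{sec:random}. In \S\ref{sec:intuition} we give another way to see the exceptional set, and in \S\ref{sec:epilogue} we say what remains open.

\section{Preamble}\label{sec:preamble}

The generic theory is well understood. The count of \cite{lie,pbn15} also appears in scene analysis \cite{whiteley} and in hyperplane arrangements \cite{athanasiadis}. Sturmfels and Zelevinsky \cite{sz} used the corresponding sparse matrices as coordinates on the Grassmannian, and we borrow that point of view. For arbitrary projections, the generic answer follows from Lov\'asz \cite{lovasz} when $r=1$ and from Raz and Wigderson \cite{rw} in general.

The closest results on the exceptions concern two special cases. For coordinate projections with $r=2$, our hypersurfaces are the hypertree divisors of Castravet and Tevelev \cite{ct}. They proved irreducibility by comparing divisors on the two sides of a birational map, and our proof has that idea in common with theirs. White and Whiteley \cite{ww87} factored the determinant of a bar-and-body framework. Their result corresponds to coordinate projections in which each row is observed twice. We treat every $r$ and arbitrary linear projections.

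Here are three reasons to care about the answer.

\begin{description}
\item[M1.] Deterministic guarantees for matrix completion \cite{pbn16,tsakiris} are assembled from patterns that pass the count. Such patterns are interchangeable for almost every subspace. We determine which of them identify every non-degenerate subspace, and we describe the unions of subspaces that fool the validation test of \cite[Theorem 1]{lie}.

\item[M2.] The equations of all the projections of a subspace are the normals of its discriminantal arrangement. The subspaces for which these normals have unexpected dependencies are called {\em non-very generic}. Many families are known, see for example \cite{falk,ls}. Corollary \ref{cor:all} gives every irreducible component of this locus.

\item[M3.] The positions in which an isostatic bar-and-joint framework becomes infinitesimally flexible are the zeros of its {\em pure condition}. White and Whiteley \cite{ww83} introduced this polynomial, showed that rigid subgraphs give factors, and raised the problem of factoring it; see \cite{mst} for a recent discussion. Corollary \ref{cor:plane} solves this problem in the plane.
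\end{description}

\section{Setup}\label{sec:setup}

\subsection{Subspaces and patterns}
An $r$-dimensional subspace $S\subset\C^d$ is {\em non-degenerate} if all $r\times r$ minors of a basis $U\in\C^{d\times r}$ are nonzero. These subspaces form an open subset $\G$ of the Grassmannian, of dimension $g=r(d-r)$. We call the elements of $\{1,\dots,d\}$ {\em rows}, and write $S_\omega$ for the restriction of $S$ to a set of rows $\omega$.

A {\em pattern} is a finite list of sets of $r+1$ rows. For a pattern $F$, let $n(F)$ be the number of its sets and $m(F)$ the size of their union. A pattern is {\em independent} if $m\geq n+r$ for each of its nonempty subpatterns. An independent pattern is {\em tight} if it has $m=n+r$, and {\em minimal} if it has $d-r$ sets.

For $S\in\G$ and $|\omega|=r+1$, there is a nonzero row vector $a_\omega(S)$, unique up to scale, that is supported on $\omega$ and annihilates $S$. This is the {\em equation} of $\omega$. Let $A_\Omega(S)$ be the matrix whose rows are the equations of a pattern $\Omega$. A subspace $S'\in\G$ has the same projections as $S$ iff $S'\subset\ker A_\Omega(S)$. If this kernel is larger than $S$, there are infinitely many such $S'$.

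\begin{definition}[Exceptional set]
$E(\Omega):=\{S\in\G:\ \rank A_\Omega(S)<d-r\}$.
\end{definition}

The equations of a pattern $F$ span at most $m(F)-r$ dimensions. So $E(\Omega)=\G$ unless $\Omega$ contains a minimal pattern.

\subsection{Knots}
Given a partition of a pattern, a row is {\em shared} if it belongs to sets from two different parts.

\begin{definition}[Knot]
A pattern with at least two sets is a {\em knot} if each of its partitions into $p\geq2$ parts has at least $p+r-1$ shared rows.
\end{definition}

Let $H_F^\circ$ be the set of $S\in\G$ for which the equations of $F$ are minimally linearly dependent. Let $H_F$ be its closure in $\G$. Note that $H_F^\circ$ is open in $H_F$.

\begin{definition}[To untie]
Let $F$ be a tight knot in a minimal pattern $\Omega_0$. A set $\omega$ of $r+1$ rows {\em unties} $F$ if, for some tree with vertex set $F$, the $d-r-1$ rows outside $\omega$ can be matched bijectively to the edges of the tree and the sets of $\Omega_0\setminus F$ so that
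\begin{itemize}
\item a row matched to an edge belongs to both of its endpoints, and
\item a row matched to a set belongs to that set.
\end{itemize}
\end{definition}

\begin{example}\label{ex:knot}
The pattern $F$ of Example \ref{ex:first} is a tight knot. Its partitions into $2$, $3$ and $4$ parts have at least $3$, $5$ and $6$ shared rows. The set $\{4,5,6\}$ unties it, because rows $1,2,3$ join the first set of $F$ to the other three. $\blacksquare$
\end{example}

\subsection{Arbitrary projections}
Up to a change of coordinates in its image, a linear projection is specified by its row space. So we define a {\em view} to be a space $W$ of row vectors in $\C^d$ with $e(W):=\dim W-r\geq1$. Knowing the projection of $S$ amounts to knowing $W\cap U^\perp$, where $U^\perp=\{w:wU=0\}$. The view of a set of rows consists of the vectors supported on that set.

For a family $\W=(W_1,\dots,W_t)$, write $e_i=e(W_i)$ and $W_T=\sum_{i\in T}W_i$. The family is {\em independent} if
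\begin{equation}\label{eq:count}
\sum_{i\in T}e_i\leq e(W_T)\qquad\text{for every nonempty }T\subset\{1,\dots,t\}.
\end{equation}
It is {\em tight} if moreover equality holds for $T=\{1,\dots,t\}$. For patterns these words keep their earlier meaning. Two views form a tight family iff they meet in dimension exactly $r$.

\begin{definition}[Prime family]
A tight family with $t\geq2$ views is {\em prime} if no proper subfamily with at least two views is tight.
\end{definition}

For a tight family, both of the spaces
\[
R(\W)=\Big\{(w_i)\in\prod_i W_i:\ \sum_i w_i=0\Big\},\qquad
Y_t=\Big\{(y_i)\in(\C^r)^t:\ \sum_i y_i=0\Big\}
\]
have dimension $r(t-1)$.

\begin{definition}[Determinant]\label{def:det}
$D_\W(U)$ is the determinant of the map $R(\W)\to Y_t$ that sends $(w_i)$ to $(w_iU)$.
\end{definition}

This is a polynomial in $U$, defined up to a nonzero constant. We ignore such constants throughout.

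\section{Assumptions}\label{sec:assumptions}

\begin{description}
\item[A1.] In statements about patterns, subspaces are non-degenerate and observation sets have $r+1$ rows, as in \cite{lie}. Theorem \ref{thm:primes} needs neither condition.
\item[A2.] We observe whole projections $S_\omega$. This is the meaning of fitting an observation set in \cite{lie}.
\item[A3.] We work over $\C$ with the Zariski topology, and {\em generic} means in a dense open subset. The conclusions also describe real subspaces. Being exceptional is a rank condition, and rational points are dense in every $H_F$, so the real part of $H_F$ has the same codimension as $H_F$.
\end{description}

\section{Results}\label{sec:results}

Our first result locates every dependency among the equations, for every non-degenerate subspace.

\begin{framed}
\begin{theorem}[Knots]\label{thm:knots}
The set $H_F$ is nonempty iff $F$ is a knot. In that case it is irreducible, its rational points are dense, and its codimension is
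\[
m(F)-n(F)-r+1.
\]
The equations of a pattern $\Omega$ are dependent at $S\in\G$ iff $S\in H_F$ for some knot $F\subset\Omega$.
\end{theorem}
\end{framed}

Knots of codimension zero are the dependencies that the count detects. The others are the ones that it misses. To find their equations, and to sort them into components, we use the following procedure.

\medskip
\noindent{\bf Merging.} Start with a tight family. While it has more than one view, choose a prime subfamily and replace it by the sum of its views.
\medskip

The family stays tight, by \eqref{eq:count}. A prime subfamily always exists: take a smallest tight subfamily with at least two views.

\begin{framed}
\begin{theorem}[Prime factorization]\label{thm:primes}
Let $\W$ be a tight family of arbitrary views, and let $\PP_1,\dots,\PP_s$ be the prime families chosen in any run of merging. Then
\[
D_\W=D_{\PP_1}\cdots D_{\PP_s},
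\]
and every factor is irreducible over $\C$. A prime family of $t$ views gives a form of degree $t-1$ in the $r\times r$ minors of $U$. A factor with $t\geq3$ occurs only once.
\end{theorem}
\end{framed}

When the views span $\C^d$, we have $D_\W(U)\neq0$ iff all the projections of $S$ are $r$-dimensional and together determine $S$ (Lemma \ref{lem:basic}). So this theorem describes the exceptions for arbitrary projections. For coordinate projections it leads to the following answer.

\begin{framed}
\begin{theorem}[The exceptional set]\label{thm:exceptions}
Let $\Omega_0$ be a minimal pattern.
\begin{enumerate}
\item[(a)] The map $F\mapsto H_F$ is a bijection from the tight knots in $\Omega_0$ to the irreducible components of $E(\Omega_0)$. These components are the zero sets of the factors with $t\geq3$ in Theorem \ref{thm:primes}. There are at most $(d-r-1)/2$ of them. At a generic point of each, $A_{\Omega_0}(S)$ has rank $d-r-1$.
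\item[(b)] $\Omega_0$ determines every non-degenerate subspace iff it contains no knot. This happens iff its sets can be reduced to one by repeatedly replacing two sets with $r$ common rows by their union.
\item[(c)] For any pattern $\Omega\supset\Omega_0$, the irreducible hypersurfaces in $E(\Omega)$ are the sets $H_F$, where $F$ is a tight knot in $\Omega_0$ that no set of $\Omega$ unties.
\end{enumerate}
The knots in (a) and (c) can be listed in deterministic polynomial time.
\end{theorem}
\end{framed}

\begin{example}
The pattern of Example \ref{ex:first} is prime. Write $[ij]$ for the minor of $U$ on rows $i$ and $j$. The exceptional set is the irreducible cubic
\[
[14][26][35]=[15][24][36].
\]
For the matrix $U$ of that example both sides equal $24$. $\blacksquare$
\end{example}

Next we turn to the validation test of \cite[Theorem 1]{lie}. Let $\Omega$ have $d-r+1$ sets, with every proper subpattern independent. Split it into $K\geq2$ nonempty classes $\Omega_1,\dots,\Omega_K$. Call $(S_1,\dots,S_K)\in\G^K$ {\em deceptive} if a single $S\in\G$ satisfies $S_\omega=(S_k)_\omega$ for every $k$ and every $\omega\in\Omega_k$. Then the data fit one subspace although they come from several. For a knot $F\subset\Omega_k$, let $H_F^k$ be the set of tuples with $S_k\in H_F$.

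\begin{framed}
\begin{theorem}[Deceptive unions]\label{thm:unions}
In this setting the following hold.
\begin{enumerate}
\item[(a)] The deceptive tuples that lie in no $H_F^k$ form an irreducible set of codimension $r$.
\item[(b)] If $H_F\not\subset E(\Omega)$, then a generic tuple in $H_F^k$ is deceptive.
\item[(c)] If $r\geq2$, the irreducible hypersurfaces in which deceptive tuples are dense are exactly the $H_F^k$ with $F$ tight and $H_F\not\subset E(\Omega)$.
\end{enumerate}
\end{theorem}
\end{framed}

\begin{example}
Add $\{4,5,6\}$ to the pattern of Example \ref{ex:first}, as a class of its own. Let $S_1$ be spanned by $U$. One checks that the five equations of $S_1$ have rank $4$, and that the first four are dependent. As in the proof of (b), the pair $(S_1,S_2)$ is deceptive for almost every $S_2$. One special subspace is enough to defeat the test. $\blacksquare$
\end{example}

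Finally, exceptions disappear under random sampling. Earlier random guarantees for this problem \cite{pbn15} concern almost every subspace. In the next theorem one sample works for all non-degenerate subspaces at once.

\begin{framed}
\begin{theorem}[No exceptions]\label{thm:random}
Draw sets of $r+1$ rows uniformly and independently, and let $\Omega^{N}$ consist of the first $N$.
\begin{enumerate}
\item[(a)] There is an absolute constant $C$ such that $E(\Omega^N)=\emptyset$ with probability at least $1-3/d$ whenever
\[
N\geq C\Big(\frac{d\log d}{r}+rd\log(2r)\Big).
\]
\item[(b)] Let $\tau$ be the first $N$ at which every row has been observed. For fixed $r$, the probability that $E(\Omega^\tau)=\emptyset$ tends to $1$ as $d\to\infty$.
\end{enumerate}
\end{theorem}
\end{framed}

Before time $\tau$ no subspace is determined. So, with high probability, a single projection takes us from none of $\G$ to all of $\G$.

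\section{Tying knots}\label{sec:knots}

We will use Rado's theorem \cite{rado} in the following form (see also \cite{lovasz}). Given subspaces $B_j$, $j\in X$, of a complex vector space, the largest rank of a choice of vectors $b_j\in B_j$ is
\begin{equation}\label{eq:rado}
\min_{X'\subset X}\Big(\dim\sum_{j\in X'}B_j+|X\setminus X'|\Big).
\end{equation}
A generic choice attains it.

\subsection{Equations that add up to zero}

\begin{lemma}\label{lem:kernel}
The kernel of a matrix $A$ with $d$ columns contains a member of $\G$ iff deleting any $r$ columns leaves the rank of $A$ unchanged.
\end{lemma}

\begin{proof}
Deleting a set $J$ of columns lowers the rank iff the row space contains a nonzero vector supported on $J$. This happens iff $\ker A$ does not project onto $\C^J$. If $\ker A$ projects onto $\C^J$ for every $J$ of size $r$, so does a generic $r$-dimensional subspace of it. The converse is clear.
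\end{proof}

Fix a pattern $F$ with $n\geq2$ sets and $m$ rows. Let $\A_F$ be the space of $n\times d$ matrices that have one row supported in each set of $F$, and whose rows add up to zero. Its dimension is $(r+1)n-m$. Let $\A_F^\circ$ be the open subset of matrices that have rank $n-1$ after any $r$ columns are deleted.

\begin{lemma}\label{lem:knot}
$\A_F^\circ$ is nonempty iff $F$ is a knot.
\end{lemma}

\begin{proof}
The columns of a matrix in $\A_F$ can be chosen independently of each other. Column $j$ ranges over the space $B_j$ of vectors in $\C^F$ that have sum zero and are supported on the sets containing $j$.

Let $X'\subset X\subset\{1,\dots,d\}$. Link two sets of $F$ when they have a common row in $X'$, and let $p$ be the number of connected components. Then $\sum_{j\in X'}B_j$ has dimension $n-p$, and no row of $X'$ is shared between components. Conversely, given a partition into $p$ parts, its unshared rows in $X$ form a set $X'$ for which this dimension is at most $n-p$. So by \eqref{eq:rado}, the generic rank of the columns in $X$ is
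\[
\min_{\text{partitions of }F}\big(n-p+\#\{\text{shared rows in }X\}\big).
\]
This equals $n-1$ iff every partition with $p\geq2$ has at least $p-1$ shared rows in $X$. Requiring this for every $X$ of size $d-r$ is the definition of a knot. Since $\A_F$ is irreducible, these finitely many open conditions hold together as soon as each holds somewhere.
\end{proof}

\subsection{Proof of Theorem \ref{thm:knots}}

A single equation is nonzero, so assume $n\geq2$. Let
\[
Z=\{(A,S)\in\A_F^\circ\times\G:\ S\subset\ker A\}.
\]
We claim that the image of $Z$ in $\G$ is $H_F^\circ$, and that the fibers are one-dimensional.

If $S\in H_F^\circ$, multiply its equations by the coefficients of their linear relation. We get a matrix $A\in\A_F$ of rank $n-1$, which lies in $\A_F^\circ$ by Lemma \ref{lem:kernel}. Conversely, let $(A,S)\in Z$. The only relation among the rows of $A$ is that they add up to zero. Hence no row vanishes, and each is a nonzero multiple of the corresponding $a_\omega(S)$. So $S\in H_F^\circ$, and $S$ determines $A$ up to a scalar.

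By Lemmas \ref{lem:kernel} and \ref{lem:knot}, $Z$ is nonempty iff $F$ is a knot. It is then an open subset of a Grassmann bundle over $\A_F^\circ$, all defined over $\mathbb{Q}$. So $Z$ and its image are irreducible and have dense rational points. The image has dimension
\[
(r+1)n-m+r(d-n+1-r)-1=g-(m-n-r+1).
\]
For the last assertion, every dependent list contains a minimally dependent one. In the other direction, dependence is a closed condition, so it extends from $H_F^\circ$ to $H_F$. \qed

\section{Primes}\label{sec:primes}

\subsection{The determinant}

\begin{lemma}\label{lem:basic}
Let $\W$ be a tight family of $t\geq2$ views.
\begin{enumerate}
\item[(i)] $D_\W(UM)=(\det M)^{t-1}D_\W(U)$ for every $r\times r$ matrix $M$.
\item[(ii)] $D_\W(U)\neq0$ iff the sum of the spaces $W_i\cap U^\perp$ is direct.
\item[(iii)] If $W_iU\neq\C^r$ for some $i$, then $D_\W(U)=0$.
\item[(iv)] Suppose the views span $\C^d$ and $U$ is a basis of $S$. Then $D_\W(U)\neq0$ iff the projections of $S$ are $r$-dimensional and no other $r$-dimensional subspace has the same ones.
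\item[(v)] If $\W'$ arises by merging a tight subfamily $\PP$, then $D_\W=D_\PP D_{\W'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), note that $Y_t\cong(\C^r)^{t-1}$. Part (ii) says that the map of Definition \ref{def:det} is injective. Under the hypothesis of (iii), that map is not surjective.

For (iv), by (iii) we may assume that all projections are $r$-dimensional. The spaces $W_i\cap U^\perp$ then have dimensions $e_i$, which add up to $d-r$. So their sum is direct iff their common kernel is $S$. This kernel contains every subspace with the same projections. If it is larger than $S$, a generic $r$-dimensional subspace of it has the same projections as $S$.

For (v), add up the coordinates indexed by $\PP$. This gives surjections $R(\W)\to R(\W')$ and $Y_t\to Y_{t-|\PP|+1}$, with kernels $R(\PP)$ and $Y_{|\PP|}$. They commute with multiplication by $U$. So the map for $\W$ is block triangular, and its diagonal blocks are the maps for $\PP$ and $\W'$. A single view has determinant $1$.
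\end{proof}

\subsection{Equations first}

Fix a tight family $\W$ with $t\geq2$. Its determinant depends only on how $U$ acts on $W_1+\dots+W_t$. So in this subsection and the next we take this sum to be $\C^d$.

Choose $e_i$ vectors in each $W_i$, and stack them into a $(d-r)\times d$ matrix $A$. We call the rows taken from $W_i$ {\em block} $i$. The number of rows outside block $i$ is $d-r-e_i=\dim(\C^d/W_i)$, so we can define
\[
\Delta_i(A):=\text{the determinant, in $\C^d/W_i$, of the rows outside block $i$}.
\]
This polynomial is linear in each row outside block $i$, and does not involve block $i$.

\begin{lemma}\label{lem:delta}
No $\Delta_i$ is identically zero. If $\Delta_i(A)\neq0$ for all $i$, then $A$ has rank $d-r$, and every basis $U$ of $\ker A$ satisfies $D_\W(U)\neq0$.
\end{lemma}

\begin{proof}
For a set $T$ of indices other than $i$, \eqref{eq:count} gives
\begin{equation}\label{eq:hall}
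\dim\big((W_T+W_i)/W_i\big)=e(W_{T\cup\{i\}})-e_i\geq\sum_{k\in T}e_k.
\end{equation}
So $\Delta_i\not\equiv0$ by \eqref{eq:rado}.

Suppose that no $\Delta_i(A)$ vanishes. The rows of block $i$ are independent, because they occur in $\Delta_k$ for $k\neq i$. The other rows are independent modulo $W_i$. Hence $A$ has full rank, and its row space $U^\perp$ meets $W_i$ exactly in the span of block $i$. The sum of these spans is direct, so Lemma \ref{lem:basic}(ii) applies.
\end{proof}

The next lemma is a known variant of Frobenius's theorem on sparse determinants (compare \cite{murota}). We include a short proof.

\begin{lemma}\label{lem:frobenius}
Let the subspaces $L_1,\dots,L_q$ span $\C^q$. Suppose that $\dim\sum_{k\in I}L_k>|I|$ for every nonempty proper subset $I$ of the indices. Then $\det(b_1,\dots,b_q)$ is an irreducible polynomial on $L_1\times\dots\times L_q$.
\end{lemma}

\begin{proof}
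The polynomial is nonzero by \eqref{eq:rado}. Put $M=\sum_k\dim L_k$. Each component of the zero set has dimension $M-1$. The zero set is the image of the set of pairs $(b,\xi)$, where $\xi$ is a hyperplane of $\C^q$ containing all the $b_k$.

Sort the pairs by $I=\{k:L_k\subset\xi\}$, which is a proper subset. The pairs with $I=\emptyset$ form a vector bundle over an open subset of projective space, so they form an irreducible set. For $I\neq\emptyset$, the hyperplanes form a set of dimension at most $q-|I|-2$, and for each of them $b$ ranges over a space of dimension $M-(q-|I|)$. The total is at most $M-2$, too small to give a component.

So the zero set is irreducible, and the determinant is a power of an irreducible polynomial. It is multilinear, so the exponent is $1$.
\end{proof}

\subsection{All or nothing}

\begin{framed}
\begin{lemma}[Primes are irreducible]\label{lem:prime}
If $\W$ is prime, then $D_\W$ is irreducible.
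\end{lemma}
\end{framed}

\begin{proof}
We first show that each $\Delta_i$ is irreducible. Apply Lemma \ref{lem:frobenius} to the images of the $W_k$, $k\neq i$, in $\C^d/W_i$, each repeated $e_k$ times. Consider a nonempty proper subset of these copies, and let $T$ be the set of blocks that it meets. If $T\cup\{i\}$ is not the whole family, then it is not tight, so \eqref{eq:hall} is strict. If it is the whole family, the chosen copies span $\C^d/W_i$. In both cases the hypothesis of the lemma holds. Finally, composing with the surjections from the $W_k$ to their images preserves irreducibility.

By Lemma \ref{lem:delta}, $D_\W\not\equiv0$. Let $P$ be an irreducible factor. By Lemma \ref{lem:basic}(i), the connected group $GL_r$ permutes the irreducible factors up to scalars, so it fixes each of them up to a scalar. Thus $P(UM)=(\det M)^hP(U)$ for an integer $h$ with $1\leq h\leq t-1$. By the first fundamental theorem of invariant theory, $P$ is a form of degree $h$ in the $r\times r$ minors of $U$.

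When $A$ has full rank, the minors of a basis of $\ker A$ are proportional to the signed complementary maximal minors of $A$. Substitute the latter into $P$, and call the result $\tilde P(A)$. This polynomial is homogeneous of degree $h$ in every row of $A$.

By Lemma \ref{lem:delta}, $\tilde P$ has no zeros outside those of $\Delta_1\cdots\Delta_t$. Since the $\Delta_i$ are irreducible, the Nullstellensatz gives
\[
\tilde P=\Delta_1^{c_1}\cdots\Delta_t^{c_t}
\]
for some integers $c_i\geq0$. Now compare degrees in a row of block $k$:
\[
h=(c_1+\dots+c_t)-c_k\qquad\text{for every }k.
\]
So all the $c_k$ are equal, and $t-1$ divides $h$. Therefore $h=t-1$, and $P$ has the same degree as $D_\W$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:primes}}

Lemmas \ref{lem:basic} and \ref{lem:prime} give the product, the irreducibility and the degrees. It remains to show that $D_\PP$ and $D_\QQ$ are not proportional when $\PP$ is merged before $\QQ$ and both have at least three views.

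Just before $\QQ$ is merged, all the views of $\PP$ lie in a single current view $W$. We claim that some $W'\in\QQ$ satisfies $\dim(W\cap W')<r$. Since $\QQ$ is prime and has at least three views, any two of them meet in dimension less than $r$. This proves the claim if $W\in\QQ$. If $W\notin\QQ$, then $W$ meets the sum of the views of $\QQ$ in dimension at most $r$, because the family is independent after the merge. If the claim failed, every view of $\QQ$ would therefore contain the same $r$-dimensional space, which is impossible.

Choose $U$ with $D_\PP(U)\neq0$. A complement of $W\cap W'$ in $W'$ meets $W$ trivially. So we can change $U$ to annihilate that complement, without changing how it acts on $W$. We still have $D_\PP(U)\neq0$. But now $\dim W'U<r$, so $D_\QQ(U)=0$ by Lemma \ref{lem:basic}(iii). \qed

\subsection{Frameworks in the plane}

A graph with $\nu\geq3$ vertices is {\em isostatic} if it has $2\nu-3$ edges and any $k\geq2$ vertices span at most $2k-3$ edges. Call a subgraph that attains this bound {\em rigid}. The pure condition \cite{ww83} is a polynomial of degree $2\nu-4$ in the vertex positions $x_v\in\C^2$. It vanishes exactly where the rows of the rigidity matrix are dependent.

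\begin{corollary}\label{cor:plane}
The pure condition of an isostatic graph in the plane is square-free, and it has one irreducible factor for each step of merging its edges into larger rigid subgraphs. In particular, it is irreducible iff the only proper rigid subgraphs are single edges.
\end{corollary}

\begin{proof}
We use the encoding of Lov\'asz and Yemini \cite{ly}. Take $r=1$, and let $U\in\C^{2\nu}$ list the positions. The view of an edge $vw$ consists of the vectors equal to some $f\in\C^2$ at $v$, to $-f$ at $w$, and to zero elsewhere.

A set of edges with $k$ vertices and $c$ components has at most $2k-3c$ members, and its views span $2(k-c)$ dimensions. So the family of all edges is tight, and its tight subfamilies are the rigid subgraphs. All sums of views have even dimension, so two such sums never meet in dimension $1$. Hence every merge involves at least three views, and $D$ is square-free by Theorem \ref{thm:primes}.

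If an edge has $x_v=x_w$, then both $D$ and the pure condition vanish. Otherwise, the vectors in the view of $vw$ that annihilate $U$ are the multiples of the corresponding row of the rigidity matrix, turned by a right angle at each vertex. By Lemma \ref{lem:basic}(ii), $D$ and the pure condition have the same zeros. Since $D$ is square-free and also has degree $2\nu-4$, the two agree up to a constant.
\end{proof}

\section{Exceptions}\label{sec:exceptions}

\subsection{Proof of Theorem \ref{thm:exceptions}}

Let $D$ be the determinant of the views of $\Omega_0$. For $S\in\G$, the kernel of the map in Definition \ref{def:det} is the space of relations among the rows of $A_{\Omega_0}(S)$. So $E(\Omega_0)$ is the zero set of $D$ in $\G$.

\medskip\noindent{\bf Part (a).}
Every view that appears during merging is the view of a set of rows. A prime family of two views consists of two sets with $r$ common rows. Its determinant is the minor of $U$ on those rows, which has no zeros in $\G$. A factor with $t\geq3$ is irreducible and is not a minor, so it cuts out a nonempty irreducible hypersurface in $\G$. These hypersurfaces are the components of $E(\Omega_0)$. The numbers $t-1$ add up to $d-r-1$, so there are at most $(d-r-1)/2$ components.

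Each of these factors is simple. At a generic zero of one of them, some partial derivative of $D$ is therefore nonzero. Derivatives of a determinant are combinations of its cofactors, so the space of relations is one-dimensional there. This gives the rank $d-r-1$.

By Theorem \ref{thm:knots}, $E(\Omega_0)$ is also the union of the irreducible sets $H_F$ over the knots $F\subset\Omega_0$. Among these, the hypersurfaces are those with $F$ tight. So the components are the $H_F$ with $F$ a tight knot. A component determines $F$, as the support of the unique relation at its generic point.

\medskip\noindent{\bf Part (b).}
By Theorem \ref{thm:knots}, $E(\Omega_0)$ is empty iff there is no knot. By (a), it is empty iff some run of merging uses only pairs. In that case every run does.

\medskip\noindent{\bf Part (c).}
Since $E(\Omega)\subset E(\Omega_0)$, we only have to decide when a tight knot $F\subset\Omega_0$ satisfies $H_F\subset E(\Omega)$.

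Let $\A$ be the space of $(d-r)\times d$ matrices supported on $\Omega_0$ whose rows indexed by $F$ add up to zero. Let $\A^\circ$ be the open subset of those that have rank $d-r-1$ after any $r$ columns are deleted. By (a) and Lemma \ref{lem:kernel}, a generic $S\in H_F$ lies in the kernel of some $A\in\A^\circ$. In particular, $\A^\circ$ is nonempty. Conversely, the kernel of each $A\in\A^\circ$ contains a member of $\G$, and every such member lies in $H_F^\circ$, as in the proof of Theorem \ref{thm:knots}.

Take such a pair $(A,S)$. Then $S\in E(\Omega)$ iff $a_\omega(S)$ lies in the row space of $A$ for every $\omega\in\Omega$. The row space annihilates $S$, so it contains $a_\omega(S)$ iff it contains some nonzero vector supported on $\omega$. This happens iff the $d-r-1$ columns of $A$ outside $\omega$ are dependent. Therefore $H_F\not\subset E(\Omega)$ iff these columns are independent for some $\omega\in\Omega$ and some $A\in\A^\circ$. By density, we may replace $\A^\circ$ by $\A$.

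Write $\epsilon_\alpha$, $\alpha\in\Omega_0$, for the standard basis of $\C^{\Omega_0}$. Column $j$ of $A\in\A$ ranges freely over the span of the vectors
\[
\epsilon_\alpha-\epsilon_\beta\quad(\alpha,\beta\in F,\ j\in\alpha\cap\beta),
\qquad
\epsilon_\alpha\quad(\alpha\in\Omega_0\setminus F,\ j\in\alpha).
\]
By multilinearity, the columns outside $\omega$ can be independent iff they can be chosen independent among these vectors. An independent set of $d-r-1$ such vectors consists of a spanning tree on $F$ and all the $\epsilon_\alpha$ with $\alpha\notin F$. This is exactly the condition that $\omega$ unties $F$.

\medskip\noindent{\bf The algorithm.}
The function $T\mapsto\dim W_T-\sum_{i\in T}e_i$ is submodular. We minimize it over the sets containing a given pair, and so find the smallest tight subfamily containing that pair, if there is one. This takes polynomial time \cite{schrijver}. Trying all pairs gives a prime subfamily, so merging takes polynomial time.

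Run merging on any subpattern $X\subset\Omega_0$ until no prime subfamily remains. By submodularity, two tight subpatterns with a common set have a tight union. Hence each tight knot in $X$ lies within one of the final merged groups. Apply (a) to each group, on its own rows. It follows that the number of merges with $t\geq3$ equals the number of tight knots in $X$.

So we can count the tight knots in $X$ that are not yet on our list. Start from $X=\Omega_0$, and delete sets for as long as this count can be kept positive. What remains is a new tight knot. By (a), fewer than $d$ repetitions find them all. Finally, untying asks for independent vectors, one from each of several explicit lists. This is matroid intersection \cite{schrijver}. \qed

\begin{corollary}\label{cor:all}
Consider the set of $S\in\G$ for which some independent pattern has dependent equations. Its irreducible components are the hypersurfaces $H_F$, as $F$ ranges over all tight knots with rows in $\{1,\dots,d\}$.
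\end{corollary}

\begin{proof}
The independent patterns form a matroid of rank $d-r$ \cite{whiteley,athanasiadis}, so each extends to a minimal pattern. Apply Theorem \ref{thm:exceptions}(a).
\end{proof}

\subsection{Proof of Theorem \ref{thm:unions}}

Put $n_k=n(\Omega_k)$. Deleting any set from $\Omega$ leaves a minimal pattern, so every class lies in a minimal pattern. A subspace $S\in\G$ fits a tuple iff $S_k\subset\ker A_{\Omega_k}(S)$ for every $k$. In that case $S$ and $S_k$ have the same equations on $\Omega_k$.

\medskip\noindent{\bf Part (a).}
Let $Z$ be the set of $(S,S_1,\dots,S_K)$ such that $S$ fits the tuple and the equations of each class are independent. By Theorem \ref{thm:knots}, its image in $\G^K$ is the set in question. Now $Z$ is a nonempty open subset of a bundle over an open subset of $\G$, whose fibers are products of Grassmannians. So it is irreducible, of dimension
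\begin{equation}\label{eq:dim}
g+\sum_{k}r(d-r-n_k)=Kg-r.
\end{equation}
For generic $S$, the fiber of $Z$ over $(S,\dots,S)$ is a single point. Hence the image has the same dimension as $Z$.

\medskip\noindent{\bf Part (b).}
Stack the equations that each $S_l$ has on its own class. On the irreducible set $H_F^k$, these $d-r+1$ rows have rank at most $d-r$. Having rank $d-r$ and a non-degenerate kernel is therefore an open condition on $H_F^k$, and it makes a tuple deceptive. It holds at $(S,\dots,S)$ for any $S\in H_F\setminus E(\Omega)$.

\medskip\noindent{\bf Part (c).}
By (a) and Theorem \ref{thm:knots}, such a hypersurface must be some $H_F^k$ with $F$ tight. In view of (b), it remains to show that $H_F\not\subset E(\Omega)$.

Restrict to the dense open part of $H_F^k$ where $S_k\in H_F^\circ$, the equations of class $k$ have rank $n_k-1$, and those of every other class are independent. This part is nonempty by Theorem \ref{thm:exceptions}(a). Any $S$ that fits such a tuple lies in $H_F^\circ$. Compared with \eqref{eq:dim}, $S$ loses one dimension and $S_k$ gains $r$. So the pairs of a tuple and a fit form a set of dimension at most $Kg-1$.

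This set has dense image in a hypersurface, so some nonempty fiber is finite. A fit $S$ in that fiber is not in $E(\Omega)$, since otherwise there would be infinitely many fits. \qed

\section{No exceptions}\label{sec:random}

\subsection{Most rows must agree}

Fix $S\in\G$ and a vector $z\notin S$. Call a set of rows $J$ {\em flat} if $z_J\in S_J$. Then $S\in E(\Omega)$ iff all the sets of $\Omega$ are flat for some such $z$.

Any $r$ rows determine a unique vector of $S$ that agrees with $z$ on them. So any $r$ rows lie in a unique maximal flat set. Let $J_0$ be a largest flat set, and let $B$ be its complement, which is nonempty.

\begin{lemma}\label{lem:flat}
No flat set of size $r+1$ meets $B$ in exactly one row. If $|B|\geq d/(2r)$, then more than a sixth of all sets of size $r+1$ are not flat.
\end{lemma}

\begin{proof}
A flat set with $r$ rows in $J_0$ lies in $J_0$, which proves the first claim.

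For the second, draw $r$ distinct rows and then one more. With probability at least $1-e^{-1/2}>1/3$, the first $r$ are not all in $J_0$. They then lie in a maximal flat set $J\neq J_0$, and $2|J|\leq|J|+|J_0|\leq d+r-1$. The last row falls in $J$ with probability $(|J|-r)/(d-r)<1/2$.
\end{proof}

To handle all pairs $(S,z)$ at once, we use two standard bounds. The first has also been applied to matrix completion in \cite{yan}.
\begin{itemize}
\item A list of $M$ polynomials of degree at most $\delta$ in $v$ variables has at most $\binom{M\delta+v}{v}$ zero patterns \cite{rbg}.
\item Suppose a family of events has at most $\Pi$ traces on any $2N$ points, and $N\geq8/\varepsilon$. Then $N$ independent samples hit every event of probability greater than $\varepsilon$, except with probability at most $2\Pi\,2^{-\varepsilon N/2}$ \cite{behw}.
\end{itemize}
A set $\omega$ is flat iff the corresponding minor of $[\,U\ z\,]$ vanishes. So take $\delta=r+1$, $v=d(r+1)$, $M=2N$ and $\varepsilon=1/6$. Except with probability
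\begin{equation}\label{eq:net}
2\big(e(1+2N/d)\big)^{d(r+1)}\,2^{-N/12},
\end{equation}
every pair $(S,z)$ for which all the sets of $\Omega^N$ are flat has $|B|<d/(2r)$.

Call a set of rows $B$ a {\em stopping set} if $1\leq|B|<d/(2r)$ and no sampled set meets it in exactly one row. It remains to rule these out.

\subsection{Proof of Theorem \ref{thm:random}}

Let $|B|=b<d/(2r)$. A random set meets $B$ in exactly one row with probability
\begin{equation}\label{eq:pb}
p_b=\frac{(r+1)b}{d}\prod_{l=1}^r\Big(1-\frac{b-1}{d-l}\Big)
\geq\frac{(r+1)b}{d}\Big(1-\frac{rb}{d}\Big).
\end{equation}

\noindent{\bf Part (a).}
For $C$ large, $N\geq Crd\log(2r)$ makes \eqref{eq:net} at most $2\cdot2^{-N/24}\leq1/d$. We also have $N\geq4d\log d/(r+1)$. So a stopping set exists with probability at most
\[
\sum_{b}d^be^{-Np_b}\leq\sum_{b\geq1}d^{-b}\leq2/d.
\]

\noindent{\bf Part (b).}
Fix $c>0$ and let $N_\pm=\lceil d(\log d\pm c)/(r+1)\rceil$. The expected number of unobserved rows at time $N_\pm$ tends to $e^{\mp c}$. The events that different rows are unobserved are negatively correlated. Markov's and Chebyshev's inequalities therefore give $N_-<\tau\leq N_+$ with probability at least $1-2e^{-c}-o(1)$. At $N=N_-$, the bound \eqref{eq:net} tends to zero.

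By \eqref{eq:pb},
\[
\mu_b:=\binom db(1-p_b)^{N_--1}\leq\Big(\frac{e^{c+2}\,d^{\,rb/d}}{b}\Big)^b.
\]
For $b\leq d/\log d$, this is at most $(e^{c+2+r}/b)^b$. For $d/\log d<b<d/(2r)$ and $d$ large, it is at most $2^{-b}$. Hence $\sum_b b^2\mu_b=O(1)$.

If a stopping set contains an observed row, then some sampled set meets it in at least two rows. The expected number of such stopping sets at time $N_-$ is at most
\[
\sum_b N_-\frac{(r+1)^2b^2}{d^2}\,\mu_b=O\Big(\frac{\log d}{d}\Big).
\]
So with probability $1-o(1)$, every stopping set at time $N_-$ lies in the set $B_0$ of rows not yet observed. The size of $B_0$ is bounded in probability, and $N_+-N_-=O(d)$. So with probability $1-o(1)$, no set drawn between $N_-$ and $N_+$ contains two rows of $B_0$.

Assume all these events, and suppose that $E(\Omega^\tau)\neq\emptyset$. We obtain a stopping set $B$ at time $\tau$. It is also one at time $N_-$, so $B\subset B_0$. By time $\tau$, each row of $B$ has been observed by a set containing no other row of $B_0$. That set meets $B$ in exactly one row, a contradiction. Letting $c\to\infty$ completes the proof. \qed

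\section{Intuitively speaking}\label{sec:intuition}

\subsection{How to make an exception}
The proof of Theorem \ref{thm:knots} is a recipe. Take a knot, fill its positions with numbers so that the equations add up to zero, and pick a subspace in their kernel. For Example \ref{ex:first}, the numbers are
\[
\begin{bmatrix}
1&-2&1&0&0&0\\
-1&0&0&4&-3&0\\
0&2&0&-4&0&2\\
0&0&-1&0&3&-2
\end{bmatrix}.
\]
The knot condition can be read from this picture. Split the equations into $p$ groups and add up each group. The $p$ sums span $p-1$ dimensions and are supported on the shared rows. A non-degenerate subspace can satisfy that many equations only if they involve at least $p-1+r$ rows.

\subsection{The obvious failures determine the hidden ones}
Some subspaces fail for an obvious reason: one of their projections has dimension less than $r$. Consider a prime family that spans $\C^d$, and a nonzero form $P$ of degree $h$ on the Grassmannian that vanishes on all these subspaces.

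If $\Delta_i(A)=0$, then either $A$ loses rank or the $i$th projection of $\ker A$ does. So $\tilde P$ is divisible by each $\Delta_i$. These are distinct irreducible polynomials, and $\tilde P\neq0$ because a generic subspace is the kernel of some $A$. Hence $h\geq t-1$. If $h=t-1$, then $\tilde P=\Delta_1\cdots\Delta_t=\tilde D$.

In other words, the exceptional hypersurface of a prime family is the {\em unique hypersurface of least degree through the obvious failures}.

\section{Epilogue}\label{sec:epilogue}

For minimal patterns, and for tight families of arbitrary projections, the exceptional set is now completely described. Three questions remain open.

\begin{description}
\item[Q1.] For patterns with redundant sets, Theorem \ref{thm:exceptions} finds only the components of codimension one. How hard is it to decide whether any exceptions of higher codimension remain?
\item[Q2.] We have no matching lower bound for the term $rd\log(2r)$ in Theorem \ref{thm:random}. When $r$ is large, how many random projections are needed to determine every non-degenerate subspace?
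\item[Q3.] If we observe one vector from each projection rather than the whole projection, the exceptions also depend on those vectors. Is there a similar factorization for that problem?
\end{description}

\section{List of symbols and references}

\begin{center}
\begin{tabular}{|c|l|}\hline
{\bf Symbol}&{\bf Description}\\\hline
$\G$, $g$&Non-degenerate subspaces, and the dimension $r(d-r)$.\\
$n$, $m$&Numbers of sets and of observed rows in a pattern.\\
$a_\omega(S)$, $A_\Omega(S)$&Equation of one projection, and the matrix of equations.\\
$E(\Omega)$&Exceptional set of $\Omega$.\\
$H_F$&Closure of the locus where $F$ is minimally dependent.\\
$W_i$, $e_i$&A view, and the number $\dim W_i-r$.\\
$D_\W$&Determinant of a tight family.\\
$\Delta_i$&Determinant of the other blocks modulo $W_i$.\\\hline
\end{tabular}
\end{center}

\end{document}
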